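# Feasible Arm Identification near Corners: Local Exponents and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, an agent with a fixed budget must decide which of $K$ vector-valued arms have means in a polyhedron $P\subset\mathbb R^D$. Katz-Samuels and Scott (2018) showed that the worst-case error exponent is of order $1/H$, where $H$ sums the inverse squared distances of the means to the boundary. We determine how far this exponent can be improved instance by instance, at zero tolerance and up to universal constants. The answer depends on a number $\kappa\ge1$, the sharpness of $P$.

For Gaussian arms, at least one of them feasible, consider the instances obtained by changing one arm without lowering the smallest distance to the boundary. The minimax exponent over these instances is of order $1/H^\star$, for an explicit $H^\star\le H$. It can exceed the exponent of the algorithm MD-APT by a factor of order $\min\{K,\kappa^2\}$. Our main result is that, for every polyhedron, every algorithm falls short of $1/H^\star$ on some instance by a factor of order $1+\log\min\{K,\kappa\}$. A new algorithm for sub-Gaussian arms matches this factor. For a cube, the price of adaptation is therefore $\Theta(1+\log\min\{K,D\})$.

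## 1. Introduction

In a pure exploration bandit problem, an agent samples $K$ distributions, called arms, in an order of its choosing and then answers a question about them. In the *feasible arm identification problem* of Katz-Samuels and Scott (2018), the arms are $D$-dimensional, the budget is $T$ pulls, and the question is which means lie in a given polyhedron $P$. The margin $\Delta_i$ of an arm is the distance from its mean to $\partial P$. Their algorithm MD-APT has error exponent of order at least $1/H$, where $H=\sum_i\Delta_i^{-2}$, and their lower bound shows that this is optimal in the worst case. That lower bound starts from an instance in which every arm is feasible.

In applications, most arms are often infeasible. Consider crowdsourcing, where a worker is good if each of $D$ accuracies exceeds a threshold. Suppose that one worker clears all thresholds by $\gamma$, and that each of the others misses all of them by $\gamma/\sqrt D$. Every margin equals $\gamma$, so $H=K/\gamma^2$. Yet a bad worker is at distance $(\sqrt D+1)\gamma$ from anyone who clears all thresholds by $\gamma$. The bad workers sit near a corner of $P$, and this makes them cheaper to dismiss than their margins suggest.

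We ask how much an algorithm can gain from this effect. Throughout, the tolerance is zero, lower bounds use Gaussian arms, and upper bounds allow sub-Gaussian arms. The answer has three parts.

First, we identify the local complexity $H^\star$ of an instance with a feasible arm. It governs the minimax error over the instances obtained by changing one arm without lowering the smallest margin. The largest value of $H/H^\star$ on such instances is of order $\min\{K,\kappa^2\}$, where $\kappa$ is the sharpness of $P$. MD-APT really does lose this factor.

Second, we prove that the local exponents cannot all be attained at once. Group the instances according to $j\approx\log_2(H/H^\star)$. If an algorithm has exponent $q_j/H^\star$ on group $j$, with $q_j$ positive and nonincreasing, then $\sum_jq_j$ is at most a constant. This inequality, which has the form of Kraft's inequality, holds for every polyhedron. It forces a loss of order $1+\log\min\{K,\kappa\}$. Scalar thresholding has no such loss, but it already occurs for a thin wedge in the plane.

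Third, we give an algorithm that attains every such sequence with a small enough sum. Its guarantee applies once $T$ is of order $K+DH$, at unit noise level. With suitable weights it keeps the exponent $1/H$ on every instance and is within the unavoidable factor of $1/H^\star$. The proofs are in the supplementary material that follows the references.

## 2. Related Work

The closest work is Katz-Samuels and Scott (2018), which extends the thresholding problem and the APT algorithm of Locatelli et al. (2016). In both papers a parameter-free algorithm matches a minimax lower bound up to constants in the exponent, so adaptation appears to be free. We show that this changes once the benchmark reflects the shape of $P$. Our benchmark follows the local minimax viewpoint of Cai and Low (2015).

For best arm identification, Carpentier and Locatelli (2016) proved that not knowing the complexity costs a factor $\log K$ in the exponent. We borrow their scheme of one base instance, many alternatives and a harmonic sum. They obtain the harmonic sum from a progression of gaps. In our construction the relevant margins are all equal up to a factor of two, and the progression comes from how the inner parallel bodies of $P$ recede from a point.

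Komiyama et al. (2022) study optimal exponents relative to a prescribed complexity measure. Degenne (2023) compares adaptive algorithms with the best static allocation in general identification tasks. Another line of work seeks the *best* feasible arm with a fixed budget (Faizal and Nair, 2022; Bian and Tan, 2025; Mukherjee and Moharir, 2026). To our knowledge, none of these works relates the exponent to the corners of the feasible region. Corners do appear in Blanchard et al. (2018), where they make a single convex hypothesis harder to test at a constant error level.

Our algorithm combines MD-APT with an optimistic search in the spirit of UCB-E (Audibert and Bubeck, 2010) and good arm identification (Kano et al., 2019). Trying a geometric sequence of confidence levels is also a known device; see, for example, Balagopalan et al. (2026).

## 3. Setup

Let $P=\{x:Ax\le b\}\subsetneq\mathbb R^D$ have nonempty interior, and let the rows $a_l^t$ of $A$ have unit length. Norms are Euclidean. Define the *depth* of a point, its *margin*, and the inner parallel bodies of $P$ by
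$$\operatorname{dep}(x)=\min_l\,(b_l-a_l^tx),\qquad \Delta(x)=\operatorname{dist}(x,\partial P),\qquad P_t=\{x:\operatorname{dep}(x)\ge t\}.$$
Both functions are 1-Lipschitz, and they agree on $P$.

An *instance* $\nu$ consists of $K$ distributions with means $\mu_i\notin\partial P$. We assume that they are $R$-sub-Gaussian: $\mathbb E e^{u^t(X-\mu_i)}\le e^{R^2\|u\|^2/2}$ for $X\sim\nu_i$ and all $u$. The assumption of Katz-Samuels and Scott (2018) implies this one after multiplying $R$ by a constant. An instance is *Gaussian* if $\nu_i=N(\mu_i,R^2I)$ for all $i$.

An algorithm may be randomized and may depend on $T$. It makes at most $T$ pulls and outputs a set $\hat S$. Its error probability and exponent are
$$e_T(\nu)=\Pr\big(\hat S\ne\{i:\mu_i\in P\}\big),\qquad \Gamma(\nu)=\liminf_{T\to\infty}\frac1T\log\frac1{e_T(\nu)}.$$

Write $\Delta_i=\Delta(\mu_i)$, $\gamma=\min_i\Delta_i$ and $H=\sum_i\Delta_i^{-2}$. The *crossing distance* of arm $i$ is
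$$d_i=\begin{cases}\Delta_i+\gamma,&\mu_i\in P,\\ \operatorname{dist}(\mu_i,P_\gamma),&\mu_i\notin P,\end{cases}$$
with $d_i=\infty$ if $P_\gamma$ is empty. In words, $d_i$ is how far the arm must move to change its label while keeping a margin of at least $\gamma$. The *local complexity* is
$$H^\star=\max\Big\{\gamma^{-2},\ \sum_id_i^{-2}\Big\}.$$
The set $P_\gamma$ is nonempty whenever some arm is feasible.

The *sharpness* of $P$ is
$$\kappa=\sup\Big\{\frac{\operatorname{dist}(x,P_t)}{t}:\ x\in P,\ t>0,\ P_t\ne\emptyset\Big\}.$$
It measures how far one may have to travel to gain one unit of depth. It is at least 1, and it is finite by the error bound of Hoffman (1952).

**Lemma 1.** *(a) For $x\in P$ and $t>0$, there is $y\notin P$ with $\Delta(y)=t$ and $\|y-x\|=\operatorname{dep}(x)+t$.*

*(b) Every instance satisfies $d_i\ge\Delta_i+\gamma$ and $H^\star\le H\le KH^\star$. If $P_\gamma\ne\emptyset$, then also $H\le4\kappa^2H^\star$.*

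Accordingly, we set
$$J=\big\lfloor\log_2\min\{K,4\kappa^2\}\big\rfloor,\qquad j(\nu)=\min\big\{\lfloor\log_2(H/H^\star)\rfloor,\ J\big\}.$$
Note that $J+1$ is of order $1+\log\min\{K,\kappa\}$.

## 4. Lower Bounds

We begin with a bound that holds around an arbitrary configuration of means. For a Gaussian instance $\nu$, let $\mathcal N(\nu)$ be the set of Gaussian instances that differ from $\nu$ in at most one arm and have all margins at least $\gamma(\nu)$.

**Theorem 1.** *Let $\nu$ be a Gaussian instance with $P_\gamma\neq\emptyset$. For every algorithm and every $T$,*
$$\sup_{\nu'\in\mathcal N(\nu)}e_T(\nu')\ge\frac14\exp\Big(-\frac{2T}{R^2H^\star(\nu)}\Big).$$
*Moreover, every $\nu'\in\mathcal N(\nu)$ satisfies $H^\star(\nu')\le2H^\star(\nu)$ and $H(\nu')\le2H(\nu)$.*

Section 5 shows that this exponent is attained up to a constant. When all arms are feasible, $H^\star\ge H/4$, and we recover the order found by Katz-Samuels and Scott (2018). On other instances there is a gap, and it belongs to their algorithm as well as to its analysis.

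**Proposition 1.** *For every $P$ and $K$, there is a Gaussian instance with a feasible arm on which*
$$H\ge\tfrac1{17}\min\{K,\kappa^2\}\,H^\star$$
*and MD-APT has exponent at most $2/(R^2H)$.*

One might hope to replace $H$ by $H^\star$ in the guarantee of a single algorithm. Our main theorem rules this out.

**Theorem 2.** *Let $P$ and $K$ be arbitrary, and let $n$ be an integer with $1\le n\le\min\{K,\kappa\}/16$. There are $\rho>0$ and Gaussian instances $\mathcal B^0,\dots,\mathcal B^n$ with the following properties. For $i\ge1$, the instance $\mathcal B^i$ has exactly one feasible arm, and*
$$\frac{i}{4\rho^2}\le H^\star(\mathcal B^i)\le\frac{4i}{\rho^2},\qquad H(\mathcal B^i)\le\frac{5n}{\rho^2}.$$
*For every $T$, every algorithm with $e_T(\mathcal B^0)\le1/2$ satisfies*
$$\sum_{i=1}^n\log\frac1{4e_T(\mathcal B^i)}\le\frac{4\rho^2T}{R^2}.\tag{1}$$
*In particular, for some $i\ge1$,*
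$$e_T(\mathcal B^i)\ge\frac14\exp\Big(-\frac{16\,T}{R^2H^\star(\mathcal B^i)\log(n+1)}\Big).$$

The construction lines up $n$ infeasible arms along a part of $P$ that narrows slowly. In $\mathcal B^i$, the $i$th arm moves inside. The arms at wider places could reach the same depth cheaply, while those at narrower places could not. Only about $i$ arms therefore contribute to $H^\star(\mathcal B^i)$, so the local exponent demands a share of order $1/i$ of the budget for arm $i$. These shares are not summable.

The instances agree on every margin up to a factor of two. Approximate knowledge of the margins thus does not remove the loss.

Theorem 2 also limits how the loss can be distributed among instances.

**Corollary 1.** *Let $q_0\ge\dots\ge q_J>0$. If an algorithm satisfies*
$$\Gamma(\nu)\ge\frac{q_{j(\nu)}}{R^2H^\star(\nu)}\tag{2}$$
*on every Gaussian instance, then $\sum_{k=0}^Jq_k\le2^7$.*

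The guarantee for MD-APT corresponds to $q_k\asymp2^{-k}$. Attaining every local exponent would correspond to $q_k\asymp1$.

The quantity $H^\star$ can be sensitive to the exact value of $\gamma$. At a true corner, the loss does not rely on this sensitivity. For $\theta\in(0,1]$, define $H^\star_\theta\ge H^\star$ by replacing $\gamma$ with $\theta\gamma$ in the crossing distances.

**Proposition 2.** *Suppose that some $x\in P$ and $\rho>0$ satisfy $\operatorname{dist}(x,P_t)=\kappa t$ for all $t\in[0,\rho]$. Let $n$ be an integer with $1\le n\le\min\{K,\theta^2\kappa^2/64\}$. If an algorithm has $\Gamma\ge q/(R^2H^\star_\theta)$ on every Gaussian instance, then*
$$q\le\frac{28}{\theta^2\log(n+1)}.$$

## 5. Algorithm

Let $T_i$ denote the current number of pulls of arm $i$, let $\hat\mu_i$ be the average of all its samples, and let $\hat\Delta_i=\Delta(\hat\mu_i)$. Given $r\ge0$, call arm $i$ *open* if $\sqrt{T_i}\operatorname{dep}(\hat\mu_i)<r$. Its *optimistic depth* is
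$$U_i=\max\big\{\operatorname{dep}(y):\|y-\hat\mu_i\|\le r/\sqrt{T_i}\big\},$$
which is the value of a second-order cone program.

The routine $\mathrm{Search}(r,m)$ runs for at most $m$ rounds. In each round it pulls an open arm with the largest $U_i$. It stops if no arm is open.

---

**Algorithm 1** MD-ODS: Multi-dimensional Optimistic Depth Search

1. **Input:** $K$ arms, polyhedron $P$, budget $T\ge16K$, weights $p_0\ge\dots\ge p_J>0$ with $\sum_kp_k\le1$.
2. Set $\tau=\lfloor(T-2K)/3\rfloor$ and pull each arm once.
3. **Calibrate:** For $\tau$ rounds, pull an arm minimizing $\sqrt{T_i}\,\hat\Delta_i$. Let $\hat\omega$ be the largest of these $\tau$ minima.
4. **Search:** For $k=1,\dots,J$, run $\mathrm{Search}(2^{k/2}\hat\omega,\lceil p_k\tau\rceil)$.
5. **Check:** For at most $\tau$ rounds, pull an arm minimizing $\sqrt{T_i}\,\hat\Delta_i$ among those with $\hat\mu_i\in P$. Stop if there is none.
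6. **Return:** $\hat S=\{i:\hat\mu_i\in P\}$.

---

The algorithm uses at most $K+3\tau+J\le T$ pulls, and it does not need to know $R$. The calibration stage is MD-APT, used here to find the right scale. The searches recover feasible arms that look infeasible. The check removes infeasible arms that look feasible.

If an upper bound $h$ on $H^\star$ is known, one search suffices. The *tuned* algorithm omits step 3 and replaces step 4 by $\mathrm{Search}(\sqrt{\tau/(8h)},\tau)$.

**Theorem 3.** *Let $\nu$ be an $R$-sub-Gaussian instance, and let $T\ge\max\{16K,\,2048R^2DH\}$. Then MD-ODS satisfies*
$$e_T(\nu)\le K5^D(2+\log_2T)\exp\Big(-\frac{p_{j(\nu)}T}{4096R^2H^\star}\Big).$$
*If $h\ge H^\star$, the tuned algorithm satisfies the same bound with $p_{j(\nu)}/H^\star$ replaced by $1/h$.*

The condition on $T$ is mild in comparison with earlier work, since the published bound for MD-APT is vacuous below a budget of order $R^2DH$.

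Taking $h=2H^\star(\nu)$ gives exponent at least $2^{-13}/(R^2H^\star(\nu))$ uniformly over $\mathcal N(\nu)$. Together with Theorem 1, this identifies the local minimax exponent up to a constant. Combining Theorem 3 with Corollary 1 gives the following.

**Corollary 2.** *Fix any $P$ and $K$, and let $q_0\ge\dots\ge q_J>0$.*

*(a) If $\sum_kq_k\le2^{-12}$, then MD-ODS with $p_k=2^{12}q_k$ satisfies (2) on all $R$-sub-Gaussian instances. If $\sum_kq_k>2^7$, then no algorithm satisfies (2) on all Gaussian instances.*

*(b) Over either class of instances, the price of adaptation satisfies*
$$2^{-7}(J+1)\ \le\ \inf_{\mathrm{algorithms}}\ \sup_\nu\ \frac{1}{R^2H^\star(\nu)\,\Gamma(\nu)}\ \le\ 2^{12}(J+1).$$

*(c) With $p_k=2^{-k-2}+\frac1{2(J+1)}$, MD-ODS satisfies, on all $R$-sub-Gaussian instances,*
$$\Gamma\ge\frac{2^{-14}}{R^2}\max\Big\{\frac1H,\ \frac1{(J+1)H^\star}\Big\}.$$

Part (b) is part (a) for constant sequences. Part (c) uses $2^{j(\nu)}\le H/H^\star$.

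## 6. Analysis

The proof of Theorem 3 rests on three lemmas. Regard each arm as an infinite sequence of independent samples, and let $\hat\mu_{i,s}$ be the average of the first $s$ of them.

The first lemma provides two kinds of concentration. One is a confidence ball for each arm, as in Lemma 2 of Katz-Samuels and Scott (2018). This is not enough by itself, because the confidence ball of an arm near a corner may meet $P$ until the end. We therefore also control the *total* time that the arms spend far from their means. Let $\ell_i$ be the last $s$ with $\|\hat\mu_{i,s}-\mu_i\|>\Delta_i/2$, or $0$ if there is none.

**Lemma 2.** *For $\omega>0$, define*
$$\Xi_1=\big\{\sqrt s\,\|\hat\mu_{i,s}-\mu_i\|\le\omega\ \text{ for all } i \text{ and } s\le T\big\},\qquad \Xi_2=\Big\{\sum_i\ell_i\le\tau/2\Big\}.$$
*Then $\Pr(\Xi_1^c)\le K5^D(1+\log_2T)e^{-\omega^2/(16R^2)}$. If $\tau\ge512R^2DH$, then $\Pr(\Xi_2^c)\le e^{-\gamma^2\tau/(256R^2)}$.*

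Call arm $i$ *settled* once $\sqrt{T_i}\,\Delta_i>\omega$. On $\Xi_1$, the empirical mean of a settled arm stays on the correct side of $\partial P$. The second lemma says that a search with the right radius settles the feasible arms at a cost governed by $H^\star$.

**Lemma 3.** *On $\Xi_1$, if $2\omega<r\le\sqrt8\,\omega$ and $m\ge64\omega^2H^\star$, then every feasible arm is settled after $\mathrm{Search}(r,m)$.*

The infeasible arms need not be settled. The third lemma shows that the check stage deals with them.

**Lemma 4.** *On $\Xi_1\cap\Xi_2$, suppose that $\tau\ge64\omega^2H^\star$ and that all feasible arms are settled before the check stage. Then the output is correct.*

It then remains to show that either the calibration stage settles every arm, or one of the searches has the right radius and enough rounds.

## 7. Examples

We compute the sharpness of the three polyhedra used in the synthetic experiments of Katz-Samuels and Scott (2018), in general dimension.

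**Cube.** For $P=[0,1]^D$, we have $P_t=[t,1-t]^D$. Hence $\kappa=\sqrt D$, attained at a vertex.

**Simplex.** Let $P=\{x\ge0:\sum_lx_l\le2\}$. Its inradius is $r=2/(D+\sqrt D)$, its incenter is $c=r\mathbf 1$, and $P_t=c+(1-t/r)(P-c)$. Thus $\operatorname{dist}(x,P_t)\le t\|x-c\|/r$, with equality at a vertex farthest from $c$. This gives
$$\kappa^2=(D+\sqrt D-1)^2+D-1.$$

**Ordered polyhedron.** Let $P=\{x_1\le\dots\le x_D\}$ with $D\ge2$. Then $P_t=P+tv$, where $v_l=\sqrt2\,(l-\frac{D+1}2)$. Every $y\in P_t$ satisfies $\|y\|^2\ge\frac1D\sum_{l<m}(y_m-y_l)^2\ge t^2\|v\|^2$. Hence
$$\kappa^2=\|v\|^2=D(D^2-1)/6,$$
attained at the origin.

All three satisfy the hypothesis of Proposition 2. On instances with a feasible arm, the largest value of $H/H^\star$ is of order $\min\{K,D\}$, $\min\{K,D^2\}$ and $\min\{K,D^3\}$, respectively. In each case the price of adaptation is $\Theta(1+\log\min\{K,D\})$.

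In dimension one, $\kappa=1$ and the price is constant. A planar wedge of angle $\alpha$ has $\kappa=1/\sin(\alpha/2)$, so two constraints in two dimensions can already force a price of order $\log K$.

## 8. Conclusion

The exponent $1/H$ is optimal in the worst case, but near corners it can be improved by a factor polynomial in the sharpness of $P$. No algorithm realizes the whole improvement on every instance. For each polyhedron, we determined the unavoidable loss up to universal constants and described how it can be shared among instances.

We have not optimized the constants, and we have treated only zero tolerance. With a positive tolerance, the agent knows a depth below which feasible arms may be ignored. It would be interesting to determine how the price of adaptation decreases as that depth grows.

# Supplementary Material

## A. Preliminaries

### A.1. Proof of Lemma 1

(a) Let $s=\operatorname{dep}(x)$ be attained by row $l$. The ball of radius $s$ about $x$ lies in $P$, so $x+sa_l\in P$. The point $y=x+(s+t)a_l$ is therefore within $t$ of $P$. It also violates constraint $l$ by $t$. Hence $\Delta(y)=t$.

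(b) A segment joining the two sides of $\partial P$ meets $\partial P$. Its length is thus at least the sum of the margins of its endpoints, which gives $d_i\ge\Delta_i+\gamma$. Consequently $H^\star\le H\le K\gamma^{-2}\le KH^\star$.

Suppose that $P_\gamma\ne\emptyset$. For an infeasible arm, project $\mu_i$ onto $P$ and then onto $P_\gamma$. This gives $d_i\le\Delta_i+\kappa\gamma\le2\kappa\Delta_i$. The same bound holds for a feasible arm because $\kappa\ge1$. Hence $H\le4\kappa^2H^\star$. ∎

We also use that a nonempty $P_t$ contains a point of depth exactly $t$. This follows from the continuity of the depth, which takes negative values outside $P$.

### A.2. Change of measure

Let $N_i$ be the total number of pulls of arm $i$. Let $\nu$ and $\nu'$ be Gaussian instances that differ only in arm $i$, whose two means lie on opposite sides of $\partial P$. The relative entropy between the two laws of the transcript is
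$$\Lambda=\frac{\|\mu_i-\mu_i'\|^2}{2R^2}\,\mathbb E_\nu N_i$$
(Lattimore and Szepesvári, 2020, Lemma 15.1). We use two standard consequences:
$$e_T(\nu)+e_T(\nu')\ge\tfrac12e^{-\Lambda},\tag{3}$$
$$\big(1-e_T(\nu)\big)\log\frac1{e_T(\nu')}\le\Lambda+\log2.\tag{4}$$
The first is the Bretagnolle–Huber inequality (ibid., Theorem 14.2). For the second, apply data processing to the event that the output is correct for $\nu$, and use $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

## B. Proofs of the Lower Bounds

### B.1. Proof of Theorem 1

By Lemma 1(a) and the definition of $d_i$, arm $i$ can be moved by $d_i$ to a point on the other side with margin at least $\gamma$. The resulting instance lies in $\mathcal N(\nu)$. Since $\sum_i\mathbb E_\nu N_i\le T$, some $i$ satisfies
$$d_i^2\,\mathbb E_\nu N_i\le T\Big/\sum_md_m^{-2}.$$
This gives a pair of instances in $\mathcal N(\nu)$ with $\Lambda\le T/(2R^2\sum_md_m^{-2})$.

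Next, take $z$ of depth $\gamma$. By Lemma 1(a), there is $y\notin P$ with margin $\gamma$ and $\|y-z\|=2\gamma$. Placing arm 1 at $z$ or at $y$ gives a second pair in $\mathcal N(\nu)$, with $\Lambda\le2\gamma^2T/R^2$. One of the two pairs has $\Lambda\le2T/(R^2H^\star)$, and (3) proves the bound.

For $\nu'\in\mathcal N(\nu)$, we have $\gamma(\nu')\ge\gamma(\nu)$. The crossing distances of the unchanged arms therefore do not decrease. The changed arm contributes at most $\gamma(\nu)^{-2}$ to either sum. This proves the last two claims. ∎

### B.2. Proof of Proposition 1

Choose $x\in P$ and $\rho>0$ with $P_\rho\ne\emptyset$ and $\operatorname{dist}(x,P_\rho)\ge\kappa\rho/2$. Then $\operatorname{dep}(x)<\rho$. By Lemma 1(a), there is $y\notin P$ with margin $\rho$ and $\|y-x\|\le2\rho$. It satisfies
$$\operatorname{dist}(y,P_\rho)\ge\max\{2\rho,\ \kappa\rho/2-2\rho\}\ge\kappa\rho/4.$$
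Let $\nu$ have arm 1 at a point of depth $\rho$ and all other arms at $y$. Then $H=K/\rho^2$ and $H^\star\le(1+16K/\kappa^2)/\rho^2$, which proves the first claim.

Obtain $\nu^0$ by moving arm 1 a distance $2\rho$ to an infeasible point of margin $\rho$. After one pull of each arm, MD-APT always pulls an arm minimizing $\sqrt{T_i}\hat\Delta_i$. Fix $\eta\in(0,1)$. Under $\nu^0$, the strong law gives an almost surely finite $C$ such that
$$\big|\sqrt s\,\Delta(\hat\mu_{i,s})-\rho\sqrt s\big|\le\eta\rho\sqrt s+C\qquad\text{for all }i,s.$$
If $N_1\ge2$, compare the indices at the last pull of arm 1. This gives
$$(1-\eta)\rho\sqrt{N_1-1}-C\le(1+\eta)\rho\min_i\sqrt{N_i}+C\le(1+\eta)\rho\sqrt{T/K}+C.$$
Since $\eta$ is arbitrary, $\limsup N_1/T\le1/K$ almost surely. As $N_1/T\le1$, the same bound holds in expectation.

Also, $e_T(\nu^0)\to0$ by Theorem 4 of Katz-Samuels and Scott (2018). Applying (4) with $\nu^0$ as the base instance yields $\Gamma(\nu)\le2\rho^2/(KR^2)=2/(R^2H)$. ∎

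### B.3. Proof of Theorem 2

**Step 1: a sequence of depths.** Choose $x\in P$ and $\rho>0$ with $P_\rho\ne\emptyset$ and
$$L:=\operatorname{dist}(x,P_\rho)\ge\kappa\rho/2\ge8n\rho.$$
Let $g(t)=\operatorname{dist}(x,P_t)$ for $t\in[0,\rho]$. The set $\{(y,t):y\in P_t\}$ is closed and convex, so $g$ is convex and lower semicontinuous. It is therefore continuous on $[0,\rho]$. It is also nondecreasing, with $g(0)=0$ and $g(\rho)=L$.

Choose $t_1>\dots>t_n$ in $[0,\rho]$ such that
$$g(t_i)=L-4\rho(i-1).$$
These values exceed $L/2$. Convexity gives $g(t)\le Lt/\rho$, so $t_i\in(\rho/2,\rho]$.

**Step 2: the instances.** Let $z_i$ be the projection of $x$ onto $P_{t_i}$. Since $x\notin P_{t_i}$, the depth of $z_i$ is exactly $t_i$. By Lemma 1(a), there is $y_i\notin P$ with
$$\Delta(y_i)=\rho,\qquad\|y_i-z_i\|\le2\rho.$$
In $\mathcal B^0$, place the first $n$ arms at $y_1,\dots,y_n$. Place the remaining arms outside $P$ with margin at least $\sqrt K\rho$. Obtain $\mathcal B^i$ from $\mathcal B^0$ by moving arm $i$ to $z_i$.

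**Step 3: their complexities.** In $\mathcal B^i$, the smallest margin is $t_i$, and $H\le(n-1+4+1)/\rho^2\le5n/\rho^2$. The crossing distances fall into four groups.

- For $m<i$, we have $z_m\in P_{t_i}$, so $\rho\le d_m\le2\rho$.
- For $m=i$, we have $d_i=2t_i\in[\rho,2\rho]$.
- For $i<m\le n$, the triangle inequality gives
$$d_m\ge g(t_i)-\|x-z_m\|-\|z_m-y_m\|\ge4\rho(m-i)-2\rho\ge2\rho(m-i).$$
These arms contribute at most $\pi^2/(24\rho^2)$ to $\sum_md_m^{-2}$.
- The arms $m>n$ contribute at most $1/\rho^2$ in total.

Together with $t_i^{-2}\le4/\rho^2$, these bounds give
$$\frac i{4\rho^2}\le H^\star(\mathcal B^i)\le\frac{\max\{4,\ i+3/2\}}{\rho^2}\le\frac{4i}{\rho^2}.$$

**Step 4: the budget.** Suppose that $e_T(\mathcal B^0)\le1/2$. Applying (4) to $\mathcal B^0$ and $\mathcal B^i$ gives
$$\log\frac1{4e_T(\mathcal B^i)}\le\frac{4\rho^2}{R^2}\,\mathbb E_{\mathcal B^0}N_i.$$
Summing over $i$ proves (1).

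If the last claim of the theorem failed for every $i$, then the $i$th term of (1) would exceed $4\rho^2T/(R^2\,i\log(n+1))$. This contradicts (1), because $\sum_{i\le n}1/i\ge\log(n+1)$. ∎

### B.4. Proof of Corollary 1

Set $q_k=0$ for $k>J$. By (2), the error tends to zero on every Gaussian instance.

We first bound $q_0$. Place arm 1 at some depth $\rho>0$, and place the other arms outside $P$ with margins at least $2\sqrt K\rho$. This instance has $H^\star=\rho^{-2}$ and $H<2\rho^{-2}$, so $j=0$. Move arm 1 by $2\rho$ to an infeasible point, and use the new instance as the base in (4). The original instance then has $\Gamma\le2\rho^2/R^2$. Hence $q_0\le2$.

Let $m\ge0$ be the largest integer with $n:=2^m-1\le\min\{K,\kappa\}/16$. If $m\ge1$, apply Theorem 2. Dividing (1) by $T$ and letting $T\to\infty$ gives $\sum_i\Gamma(\mathcal B^i)\le4\rho^2/R^2$. By (2),
$$\sum_{i=1}^n\frac{q_{j(\mathcal B^i)}}i\le16.$$
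For $2^s\le i<2^{s+1}$, the instance $\mathcal B^i$ has $H/H^\star\le20n/i<2^{m-s+5}$. Hence $j(\mathcal B^i)\le m-s+4$. The sum of $1/i$ over each such block is at least $1/2$. Summing over $s=0,\dots,m-1$ gives
$$\sum_{k=5}^{m+4}q_k\le32.$$
This also holds when $m=0$, since the sum is then empty.

The first $m+5$ terms of the sequence therefore sum to at most $5q_0+32\le42$. By the choice of $m$, we have $\min\{K,\kappa\}<2^{m+5}$, so $J+1\le2m+12\le3(m+5)$. Since the sequence is nonincreasing, its total is at most $126$. ∎

### B.5. Proof of Proposition 2

We may assume that $q>0$. Set $t_i=\rho/\sqrt i$, and construct $z_i$, $y_i$ and $\mathcal B^i$ as in Step 2 of Section B.3. Step 4 applies unchanged, so $\sum_i\Gamma(\mathcal B^i)\le4\rho^2/R^2$.

We bound $H^\star_\theta(\mathcal B^i)$. The smallest margin is $t_i$, and arm $i$ contributes at most $t_i^{-2}=i/\rho^2$. The other arms with $m\le\min\{n,4i/\theta^2\}$ contribute at most $4i/(\theta^2\rho^2)$ in total.

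If $4i/\theta^2<m\le n$, then $t_m<\theta t_i/2$. Using $\theta\kappa\ge8\sqrt n$ and $\sqrt n\,t_i\ge\rho$, we get
$$\operatorname{dist}(y_m,P_{\theta t_i})\ge\kappa\theta t_i-\kappa t_m-2\rho\ge2\sqrt n\,t_i.$$
These arms contribute at most $i/(4\rho^2)$ in total. The arms $m>n$ contribute at most $1/\rho^2$.

Hence $H^\star_\theta(\mathcal B^i)\le7i/(\theta^2\rho^2)$. It follows that $(q\theta^2/7)\sum_{i\le n}1/i\le4$, which proves the claim. ∎

## C. Proofs of the Upper Bounds

We repeatedly use the following count. After initialization, the pulls of an arm occur at distinct values $T_i\ge1$. At most $u$ of them can therefore occur while $T_i\le u$.

### C.1. Proof of Lemma 2

Let $\mathcal C$ be a $\frac12$-net of the unit sphere with at most $5^D$ points, so that $\|v\|\le2\max_{y\in\mathcal C}y^tv$ for all $v$. Write $S_{i,s}=s(\hat\mu_{i,s}-\mu_i)$. For a unit vector $y$ and $\lambda>0$, the process
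$$\exp\big(\lambda y^tS_{i,s}-s\lambda^2R^2/2\big)$$
is a nonnegative supermartingale that starts at 1.

Suppose that $\Xi_1$ fails for arm $i$ at some $s\in[2^k,2^{k+1})$. Then some $y\in\mathcal C$ has $\max_{s\le2^{k+1}}y^tS_{i,s}>\omega2^{k/2}/2$. By the maximal inequality, this has probability at most $e^{-\omega^2/(16R^2)}$. A union bound over $i$, $y$ and $k$ proves the first claim.

For the second claim, put $\beta_i=\Delta_i^2/(32R^2)$. If $\ell_i\ge u>0$, then $y^tS_{i,s}>s\Delta_i/4$ for some $s\ge u$ and $y\in\mathcal C$. With $\lambda=\Delta_i/(4R^2)$, the supermartingale then exceeds $e^{\beta_iu}$. Thus
$$\Pr(\ell_i\ge u)\le5^De^{-\beta_iu}.$$
In other words, $\beta_i\ell_i$ is stochastically dominated by $D\log5$ plus a standard exponential variable.

Let $\zeta=\gamma^2/(64R^2)$, so that $\zeta\le\beta_i/2$ for all $i$. Then
$$\mathbb Ee^{\zeta\ell_i}\le\frac{e^{\zeta D\log5/\beta_i}}{1-\zeta/\beta_i}\le e^{4\zeta D/\beta_i}.$$
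The $\ell_i$ are independent, and $\sum_i1/\beta_i=32R^2H$. Markov's inequality gives
$$\Pr(\Xi_2^c)\le\exp\big(\zeta(128R^2DH-\tau/2)\big)\le e^{-\zeta\tau/4}.\qquad∎$$

### C.2. Proof of Lemma 3

Suppose that at some round no feasible arm is open. Then each feasible arm satisfies $\sqrt{T_i}\Delta_i\ge r-\omega>\omega$, so it is settled.

Otherwise, the search runs for all $m$ rounds, and in each round some feasible arm is open. The ball that defines its optimistic depth contains its true mean, so its optimistic depth is at least $\gamma$. The pulled arm $i$ therefore has $U_i\ge\gamma$. There are two cases.

- If $i$ is infeasible, its ball meets $P_\gamma$. Hence $d_i\le(r+\omega)/\sqrt{T_i}$.
- If $i$ is feasible, it is open, so $\sqrt{T_i}\Delta_i<r+\omega$. Hence $d_i\le2\Delta_i<2(r+\omega)/\sqrt{T_i}$.

In both cases,
$$T_i\le\frac{4(\sqrt8+1)^2\omega^2}{d_i^2}\le\frac{59\,\omega^2}{d_i^2}.$$
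The search thus makes at most $59\omega^2H^\star<m$ pulls, a contradiction. ∎

### C.3. Proof of Lemma 4

Every feasible arm is settled, so it belongs to $\hat S$. Suppose that an infeasible arm $m$ also belongs to $\hat S$. The check stage never pulls an arm whose empirical mean is outside $P$. Hence $\hat\mu_m\in P$ throughout the stage, and the stage lasts all $\tau$ rounds.

The segment from $\hat\mu_m$ to $\mu_m$ meets $\partial P$, so
$$\sqrt{T_m}\,\hat\Delta_m\le\sqrt{T_m}\,\|\hat\mu_m-\mu_m\|\le\omega.$$
Every arm $i$ pulled in this stage therefore has $\sqrt{T_i}\hat\Delta_i\le\omega$.

- If $i$ is feasible, then $\sqrt{T_i}\Delta_i\le2\omega$, so $T_i\le16\omega^2/d_i^2$. There are at most $16\omega^2H^\star\le\tau/4$ such pulls.
- If $i$ is infeasible, then $\hat\mu_i\in P$ gives $\|\hat\mu_i-\mu_i\|\ge\Delta_i$, so $T_i\le\ell_i$. There are at most $\tau/2$ such pulls.

The total is less than $\tau$, a contradiction. ∎

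### C.4. Proof of Theorem 3

Since $T\ge16K$, we have $\tau\ge T/4$, and hence $\tau\ge512R^2DH$. Write $j=j(\nu)$ and set
$$\omega^2=\frac{p_j\tau}{64H^\star}.$$
Because $H^\star\ge\gamma^{-2}$, Lemma 2 shows that the probability that $\Xi_1\cap\Xi_2$ fails is at most the stated bound. We now work on $\Xi_1\cap\Xi_2$.

By Lemma 4, it suffices to show that all feasible arms are settled before the check stage. We may assume that there is a feasible arm. Lemma 1(b) then gives $j=\lfloor\log_2(H/H^\star)\rfloor$.

Each pull of arm $i$ in the calibration stage has $\sqrt{T_i}\hat\Delta_i\le\hat\omega$. At such a pull, either $T_i\le\ell_i$, or $\hat\Delta_i\ge\Delta_i/2$ and so $T_i\le4\hat\omega^2/\Delta_i^2$. Counting the pulls gives $\tau\le\tau/2+4\hat\omega^2H$, that is,
$$\hat\omega^2\ge\frac\tau{8H}.$$

Put $r_k=2^{k/2}\hat\omega$. Since $2^j>H/(2H^\star)$, we have
$$r_j^2>\frac{\tau}{16H^\star}\ge4\omega^2.$$
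Let $k\in\{0,\dots,j\}$ be the smallest index with $r_k>2\omega$.

- If $k=0$, consider the calibration round in which the minimum index equals $\hat\omega$. At that round every arm satisfies $\sqrt{T_i}\Delta_i\ge\hat\omega-\omega>\omega$, so every arm is settled.
- If $k\ge1$, then $2\omega<r_k\le\sqrt8\,\omega$. The $k$th search is allotted at least $p_k\tau\ge p_j\tau=64\omega^2H^\star$ rounds. By Lemma 3, it settles every feasible arm.

This proves the bound for MD-ODS.

For the tuned algorithm, take $\omega^2=\tau/(64h)$. Its search has radius $\sqrt8\,\omega$ and is allotted $\tau\ge64\omega^2H^\star$ rounds. Lemmas 2, 3 and 4 then give the stated bound directly. ∎
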